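# A Short Proof of Bruck's Weak Convergence Theorem for Demipositive Operators

Claude

*Autonomous unpublished manuscript*

Let $A$ be a demipositive operator in a real Hilbert space. Bruck proved that every absolutely continuous solution of $\dot x\in -A(x)$ on $[0,\infty)$ with essentially bounded derivative converges weakly to a zero of $A$. We prove this by testing the solution against two kinds of vectors: after a translation, the zeros of $A$ and the vectors orthogonal to all of them. The proof does not use Opial's lemma and does not compare weak cluster points.

## Introduction

Let $A$ be a multivalued operator in a real Hilbert space $H$, and let $F$ be its set of zeros. The main theorem of Bruck [5] states that if $A$ is *demipositive* (the definition is recalled below), then each absolutely continuous solution of

$$\dot x(t)\in -A(x(t))$$

on $[0,\infty)$ with $\|\dot x\|\in L^\infty$ converges weakly to a point of $F$. The operator need not be monotone. The purpose of this note is to give a simpler proof in the same generality.

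Bruck works with the sequences of times along which a certain integrable function $h$ tends to zero. Using a lemma of Opial [7], he shows that $x$ has the same weak limit along all of them. He then extends this to neighboring sequences, and finally to arbitrary ones. The shortest treatment known to us is that of Peypouquet and Sorin [8, Theorem 47 of the arXiv version], for maximal monotone $A$. There Opial's lemma, in its modern form, reduces the theorem to the statement that every weak cluster point of $x$ lies in $F$. This route must handle a sequence of times given in advance, and $h$ need not be small along such a sequence.

We look instead at the real functions $(x(t),w)$, with the origin placed at a suitable zero of $A$. If $w\in F$, this function is a difference of two bounded monotone functions, so it converges. If $w\perp F$, it exceeds any given $\varepsilon>0$ in absolute value only on a set of finite measure, and since it is Lipschitz it tends to zero. These two kinds of vectors span a dense subspace, and the theorem follows. Weak compactness and the limit condition in the definition of demipositivity enter in a single step, at times which we are free to choose.

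The ingredients have precedents. The monotonicity of the distances to the zeros, the function $h$, and the use of the Lipschitz bound to cross a set of finite measure are all in [5]; the last is also the idea of Barbălat's lemma [2]. Testing on a subspace and on its orthogonal complement is the plan of Riesz's proof of the mean ergodic theorem [9]. The convergence in directions parallel to $F$ is well known: see Arakcheev and Bauschke [1, Theorems 2.2 and 3.12], who derive Opial's lemma from the same orthogonality, and Bauschke and Moursi [3, Proposition 5.4]. What we have not found elsewhere is the direct use of demipositivity in the directions orthogonal to $F$. It is this that removes the need to examine arbitrary cluster points.

For completeness we also deduce, along the lines of [5], the weak convergence of contraction semigroups with demipositive generator, and of steepest descent for proper lower semicontinuous convex functions which attain a minimum.

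## 1. Weak Convergence

In all that follows $H$ is a real Hilbert space, $(\cdot,\cdot)$ is its inner product, and $\rightharpoonup$ stands for weak convergence. An operator $A$ assigns to each $x\in H$ a possibly empty set $A(x)\subset H$. We write $D(A)=\{x:A(x)\neq\varnothing\}$ and $F=\{x:0\in A(x)\}$.

**Definition.** $A$ is *demipositive* if

(i) $(v,x-y)\geqslant0$ whenever $v\in A(x)$ and $y\in F$, and

(ii) there is a point $y_0\in F$ with the following property: if $x_n\rightharpoonup x$, $v_n\in A(x_n)$, $\sup_n\|v_n\|<\infty$, and $(v_n,x_n-y_0)\to0$, then $x\in F$.

The definition in [5] lists one more condition, which is the case of constant sequences in (ii). The two definitions therefore agree. The following is Theorem 1 of [5], without its hypothesis that $x(t)\in D(A)$ for every $t$.

**Theorem 1.** *Let $A$ be demipositive, and let $x\colon[0,\infty)\to H$ be absolutely continuous on bounded intervals. Assume that for some constant $M$ and almost every $t$,*

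$$-\dot x(t)\in A(x(t))\qquad\text{and}\qquad\|\dot x(t)\|\leqslant M. \tag{1.1}$$

*Then $x(t)$ converges weakly to a point of $F$ as $t\to\infty$.*

*Proof.* Translate so that $y_0=0$. For $y\in F$, condition (i) gives $(d/dt)\|x(t)-y\|^2=2(\dot x(t),x(t)-y)\leqslant0$ a.e., so

$$\|x(t)-y\|\ \text{ is nonincreasing for each } y\in F. \tag{1.2}$$

The case $y=0$ shows that $x$ is bounded and that $h=-(\dot x,x)$ is nonnegative a.e., with $\int_0^\infty h\leqslant\frac12\|x(0)\|^2$. This has the following consequence.

$(*)$ *Every set $T\subset[0,\infty)$ of infinite measure contains a sequence $t_n\to\infty$ along which $x$ converges weakly to a point of $F$.*

Indeed, $\{h\geqslant1/n\}$ has finite measure, so $T$ contains a time $t_n\geqslant n$ at which (1.1) holds and $0\leqslant h(t_n)<1/n$. A subsequence of $(x(t_n))$ converges weakly, and its limit lies in $F$ by (ii) with $v_n=-\dot x(t_n)$.

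Let $p\in F$ be a limit furnished by $(*)$ for $T=[0,\infty)$. The vectors $w$ for which $(x(t),w)\to(p,w)$ form a subspace of $H$, which is closed because $x$ is bounded. A closed subspace containing $F$ and $F^\perp$ is all of $H$, so there are only two cases to check.

If $w\in F$, then

$$2(x(t),w)=\|x(t)\|^2+\|w\|^2-\|x(t)-w\|^2$$

has a limit by (1.2). By the choice of $p$, this limit is $2(p,w)$.

If $w\in F^\perp$ and $\varepsilon>0$, then $T=\{t:|(x(t),w)|\geqslant\varepsilon\}$ has finite measure, since otherwise $(*)$ would give a point of $F$ not orthogonal to $w$. For all large $t$, therefore, $[t,t+\varepsilon]$ contains a point outside $T$. As $x$ is $M$-Lipschitz, this gives

$$|(x(t),w)|\leqslant\varepsilon+M\|w\|\varepsilon. \tag{1.3}$$

Hence $(x(t),w)\to0=(p,w)$. Q.E.D.

*Remark.* For comparison, the most economical complete argument we know by way of Opial's lemma begins with the same facts about distances and about $h$, and continues in four steps.

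(a) Given $t_n\to\infty$ with $x(t_n)\rightharpoonup q$, thin the sequence until $\int_{t_n}^\infty h<n^{-2}$.

(b) Select $s_n\in[t_n,t_n+1/n]$ satisfying (1.1) and $h(s_n)<1/n$. Transfer the weak limit to $(x(s_n))$ and conclude that $q\in F$.

(c) Take two weak cluster points, and show by expanding the squared distances to them that they coincide.

(d) Use weak compactness again to pass from uniqueness of the cluster point to convergence.

The proof above has no prescribed sequence, no second sequence, and no uniqueness step. It retains the expansion of the square from (c), and the scalar estimate (1.3) takes the place of the transfer in (b). The saving in length over this streamlined argument is naturally smaller than the saving over [5].

In the generality of Theorem 1, one cannot skip (b) by passing to a subsequence of $(t_n)$. Take $H=\mathbb R$, $D(A)=[0,2]$, $A(x)=\{0\}$ for $0\leqslant x\leqslant1$, and $A(x)=[x-1,1]$ for $1<x\leqslant2$. This operator is demipositive with $y_0=0$. Let a solution start at $2$ and alternate between descending at speed $x-1$ for one unit of time and descending at speed $1$ until $x-1$ has been halved. Then $h\geqslant1$ on a sequence of intervals tending to infinity.

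*Remark.* The bound in (1.1) may be relaxed to $\|\dot x\|\leqslant M+g$ a.e., where $0\leqslant g\in L^1(0,\infty)$. In proving $(*)$ one also avoids the set $\{g>1\}$, which has finite measure, and in (1.3) one adds the term $\|w\|\int_t^\infty g$. Thus it is enough that $\|\dot x\|\in L^r(0,\infty)$ for some $1\leqslant r\leqslant\infty$.

We turn to semigroups. Let $S$ be a strongly continuous semigroup of nonexpansive self-mappings of a nonempty closed convex set $C\subset H$. We use the following standard facts [4, 6], none of which concerns asymptotic behavior. The generator $A$ of $S$ is maximal monotone, $\operatorname{Cl}D(A)=C$, and $F$ is the set of common fixed points of $S$. For $z\in D(A)$, the orbit $S(\cdot)z$ is Lipschitz on $[0,\infty)$ and satisfies $\dot x\in-A(x)$ a.e.

**Theorem 2** (Bruck). *Let $S$ be as above, with demipositive generator. Then there is a nonexpansive retraction $R$ of $C$ onto $F$ such that $S(t)x\rightharpoonup Rx$ as $t\to\infty$ for every $x\in C$. Moreover, $RS(t)=S(t)R=R$ for all $t\geqslant0$.*

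*Proof.* For $z\in D(A)$, Theorem 1 provides $Rz\in F$ with $S(t)z\rightharpoonup Rz$. The map $R$ is nonexpansive on $D(A)$, by the weak lower semicontinuity of the norm. Since $F$ is closed, $R$ extends to a nonexpansive map of $C$ into $F$. For $x\in C$, $z\in D(A)$, and $\|w\|=1$,

$$|(S(t)x-Rx,w)|\leqslant2\|x-z\|+|(S(t)z-Rz,w)|.$$

Letting $t\to\infty$ and then $z\to x$, we obtain $S(t)x\rightharpoonup Rx$. Orbits starting in $F$ are constant, so $R$ fixes $F$ and $S(t)R=R$. A shift of time does not change the limit of an orbit, so $RS(t)=R$. Q.E.D.

## 2. The Method of Steepest Descent

Let $\varphi\colon H\to(-\infty,+\infty]$ be proper, convex, and lower semicontinuous, and put $D(\varphi)=\{\varphi<\infty\}$. The subdifferential $\partial\varphi$ is maximal monotone and generates a contraction semigroup $S$ on $\operatorname{Cl}D(\varphi)$. The orbits of $S$ are the paths of steepest descent, that is, the solutions of $\dot x\in-\partial\varphi(x)$ (see [4]).

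**Theorem 3** (Bruck). *If such a function $\varphi$ attains its minimum, then for each $x_0\in\operatorname{Cl}D(\varphi)$ the path $S(t)x_0$ converges weakly to a minimum point of $\varphi$.*

*Proof.* The zeros of $\partial\varphi$ are the minimum points of $\varphi$, so by Theorem 2 it suffices to check that $\partial\varphi$ is demipositive. Condition (i) follows from monotonicity. For (ii), let $y_0$ be any minimum point. If $v_n\in\partial\varphi(x_n)$, then

$$\varphi(x_n)\leqslant\varphi(y_0)+(v_n,x_n-y_0).$$

When $x_n\rightharpoonup x$ and the last term tends to zero, the weak lower semicontinuity of $\varphi$ gives $\varphi(x)\leqslant\varphi(y_0)$. Thus $x$ is a minimum point. Q.E.D.
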